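# Max Pooling Delays Landscape Convergence: A Sharp Sample Size for Convolutional Networks

Claude

*Autonomous unpublished manuscript*

Abstract—**The Hessian is often used to judge when a sample is large enough for the loss landscape of a neural network to have converged. We determine this sample size for a convolutional layer with pooling, and show that the Hessian can underestimate it by an arbitrarily large power of the image size. Consider a ReLU filter with $k$ weights, disjoint Gaussian patches and noiseless labels from a teacher filter. The population loss has a single local minimum. With max pooling over $D$ positions and $n=kD^{\alpha}$ samples, the empirical landscape inherits this property exactly within a cone of half-angle $2\arctan\sqrt{\alpha/2}$ around the teacher. Outside the cone, spurious local minima are asymptotically dense. Clearing a hemisphere takes $kD^{2+o(1)}$ samples, and no polynomial sample size clears all directions. With average pooling, $k$ times a polylogarithm of the image size clears any fixed cone. The Hessian converges uniformly at this smaller sample size for both poolings. The spurious minima persist with overlapping patches, several channels and a trainable head.**

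## I. Introduction

The loss landscape of a network changes as objects are added to the sample. Knowing when it has settled would tell us how much data to collect, and how the answer depends on the architecture [1]–[3]. For smooth losses, uniform convergence of the gradient and the Hessian matches empirical critical points with population ones [4], [5].

Meshkov, Kiselev and Grabovoy [1] raised this question for convolutional networks. They bound the Hessian norm in terms of the architecture, deduce a bound on the change of the loss when one object is added, and propose sample size determination as an application. Their Lemmas 3 and 4 give the same estimate for max and average pooling, and it improves as the window grows. Such estimates leave open when the empirical landscape actually acquires the shape of the population landscape.

In this work we answer that question sharply in the standard teacher–student model of a convolutional layer. The answer is governed by the probability that two filters select the same patch. At angle $\varphi$ this probability is about $D^{-\tan^2(\varphi/2)}$, and it sets the slope of the population loss. Sampling noise has size about $\sqrt{k/n}$. We prove that the landscape has converged where the slope dominates, and is full of local minima where the noise does.

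The contributions are the following.

- We show that the sample size needed to clear a cone of half-angle $\varphi$ of spurious critical points is $kD^{2\tan^2(\varphi/2)+o(1)}$ under global max pooling. The upper and lower bounds match for every kernel size $k\ge2$.
- We show that the dependence on image size is at most polylogarithmic under average pooling. The same holds for uniform convergence of the Hessian under either pooling.
- We extend the lower bound to arbitrary strides, any fixed number of channels and a trainable linear head.

## II. Related Work

**Landscape convergence and sample size.** Works [1]–[3] study the local effect of adding one object. Mei, Bai and Montanari [4] establish a one-to-one correspondence between empirical and population critical points for smooth losses, and [5] treats smooth convolutional networks. Wang, Díaz and Jiang [6] show that benign population landscapes need not transfer to samples when the loss is nonsmooth. In our setting, the empirical minima fill a whole region of directions that contains no population critical point, and we locate its boundary.

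**Learning convolutional filters.** Our model with average pooling is that of Brutzkus and Globerson [7]. Further guarantees for linear pooling appear in [8], [9]. Paper [10] analyzes max pooling on data built from finitely many patterns. In multiple-instance learning, taking a maximum over $D$ instances increases statistical complexity only polylogarithmically in $D$ [11]. We know of no earlier sharp sample size for the landscape of a max-pooling network.

**Rough random landscapes.** Thresholds for the disappearance of spurious minima have been studied by Kac–Rice methods for spiked tensors [12] and for empirical risks with $n$ proportional to the dimension [13], [14]. Our proofs use other known ideas. The sensitivity of a Gaussian maximizer to perturbations is the chaos phenomenon of [15]. The exponent $\tan^2(\varphi/2)$ is known from the noise stability of plurality [16], and asymptotic independence of Gaussian maxima is classical [17]. We isolate minima by an overlap-gap argument [18], and we amplify a second-moment estimate by concentration, as in [19].

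## III. Preliminaries

### A. General notation

An image $\mathbf x$ consists of $P=KD$ patches $x_{j,p}\in\mathbb R^k$, where $k\ge2$. They are grouped into $K$ windows of $D$ patches. The network applies a filter $w$, a ReLU, max pooling within each window, and averaging across windows:
$$h_j(w)=\max_{p\le D}\,(w\cdot x_{j,p})_+,\qquad f_w(\mathbf x)=\frac1K\sum_{j=1}^K h_j(w).$$
Thus $D=1$ is global average pooling and $K=1$ is global max pooling. Both 1D and 2D convolutions are covered. We write $h$ for $h_1$.

Let $\mathbb E_n$ denote the average over $n$ independent objects $(\mathbf x_i,y_i)$. The empirical and population losses are
$$\mathcal L_n(w)=\mathbb E_n(f_w-y)^2,\qquad \mathcal L(w)=\mathbb E(f_w-y)^2 .$$
The letters $u,v$ denote unit vectors, and
$$\kappa(\varphi)=\tan^2(\varphi/2),\qquad a=\sqrt{2\log(2D)},\qquad m=\mathbb Eh(u)\in[(2\pi)^{-1/2},a].$$
Positive constants $c,C$ may change from line to line. They are absolute unless stated otherwise.

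### B. Assumptions

**Assumption 1.** *The patches are independent $N(0,I_k)$ vectors, and $y=f_e(\mathbf x)$ for a unit vector $e$.*

This describes white-noise images and a stride equal to the kernel width. The assumption is in force except in Section V-D. The teacher $e$ minimizes every $\mathcal L_n$, so the common-minimum assumption of [1] holds exactly.

### C. Hessian and critical points

The function $w\mapsto f_w(\mathbf x)$ is convex, positively homogeneous and piecewise linear. We call $w\ne0$ *critical* if there are subgradients $g_i\in\partial_w f_w(\mathbf x_i)$ with
$$\mathbb E_n[(f_w-y)\,g]=0. \tag{1}$$
Every nonzero Clarke stationary point is critical, and hence so is every nonzero local minimum.

The outer-product Hessian is $\mathbf H_n(w)=2\,\mathbb E_n\,gg^{\intercal}$. Away from the kinks it equals the full Hessian. At a kink we allow any choice of subgradients. With $u=w/|w|$, conditioning on the variables $u\cdot x_{j,p}$ gives its mean:
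$$\mathbf H(w)=2\,\mathbb Ey^2\,uu^{\intercal}+\frac{2(1-2^{-D})}{K}\,(I-uu^{\intercal}). \tag{2}$$

## IV. Population Landscape

Let $u$ make angle $\varphi$ with $e$. Put $\chi(\varphi)=\operatorname{Cov}(h(u),h(e))$. Let $q(\varphi)$ be the probability that $h(u)$ and $h(e)$ are positive and attained at the same patch.

**Lemma 1.** *We have $\chi'(\varphi)=-q(\varphi)\sin\varphi$ and, for $s\ge0$,*
$$\mathcal L(su)=(s-1)^2m^2+\frac{(s^2+1)\chi(0)-2s\chi(\varphi)}{K}.$$
*The only local minimum of $\mathcal L$ is $e$. For each fixed $\varphi\in(0,\pi)$,*
$$\inf_{\varphi'\le\varphi}q(\varphi')\ge c_\varphi\,a^{-2}D^{-\kappa(\varphi)},\qquad \sup_{\varphi'\ge\varphi}q(\varphi')\le D^{-\kappa(\varphi)+o(1)}. \tag{3}$$
*The first bound holds for all $D\ge1$, and the second as $D\to\infty$.*

The proof is in Appendix A. Every spurious minimum in this model is therefore caused by the finite sample.

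## V. Poolings

### A. Convergence of the Hessian

For $n\ge k$, set
$$\Delta=a^2\sqrt{\frac{k\log(2Pn/k)}{n}} .$$

**Theorem 1.** *If $\Delta\le c$, then with probability at least $1-(k/n)^k$,*
$$(1-C\Delta)\,\mathbf H(w)\preceq\mathbf H_n(w)\preceq(1+C\Delta)\,\mathbf H(w)$$
*simultaneously for all $w\neq0$ and all choices of subgradients.*

The proof is in Appendix C. Once $n\gg k\log^3(2P)$, the Hessian is positive definite at every $w\ne0$. By (2), its spectrum there is nearly the same as at the teacher.

### B. The converged cone

**Theorem 2.** *For every $\varphi\in(0,\pi)$ there is a constant $C_\varphi$ with the following property. If*
$$n\ge C_\varphi\,k\,D^{2\kappa(\varphi)}\log^6(2P),$$
*then with probability at least $1-(k/n)^k$, the only critical point at angle at most $\varphi$ from $e$ is $e$ itself.*

The proof is in Appendix D. Taking $D=1$ gives the result for average pooling.

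**Corollary 1.** *Under global average pooling, the conclusion of Theorem 2 holds as soon as $n\ge C_\varphi k\log^6(2P)$.*

### C. Max pooling

Our main result is that the power of $D$ in Theorem 2 is necessary at every angle.

**Theorem 3.** *Fix $\varphi\in(0,\pi)$ and $\varepsilon>0$. Let $D\to\infty$, and let $k\ge2$, $K\ge1$ and $n$ depend on $D$ in any way such that*
$$k\log^6D\le n\le k\,D^{2\kappa(\varphi)-\varepsilon}.$$
*With probability tending to one, every unit vector at angle at least $\varphi$ from $e$ lies within distance $(\log D)^{-c}$ of a local minimum $w$ of $\mathcal L_n$ with*
$$\mathcal L_n(w)=(2+o(1))\operatorname{Var}y,\qquad \mathcal L(w)=(2+o(1))\operatorname{Var}y .$$
*There are at least $(\log D)^{ck}$ such minima.*

The proof is in Appendices E–G. These minima have twice the loss of the best constant predictor, while the global minimum has loss zero. Combining Theorems 2 and 3 locates the boundary.

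**Corollary 2.** *Consider global max pooling with $n=\lceil kD^\alpha\rceil$ for fixed $\alpha>0$, and put*
$$\varphi_\alpha=2\arctan\sqrt{\alpha/2}.$$
*For each fixed $\varepsilon>0$, the following hold with probability tending to one as $D\to\infty$, uniformly in $k\ge2$.*

1. *The teacher is the only critical point at angle at most $\varphi_\alpha-\varepsilon$ from $e$.*
2. *Every unit vector at angle at least $\varphi_\alpha+\varepsilon$ from $e$ is within $o(1)$ of a spurious local minimum.*

For example, $\varphi_2=90^\circ$ and $\varphi_6=120^\circ$. For large $k$, a random initial filter is nearly orthogonal to $e$. The converged cone reaches it at $n=kD^{2+o(1)}$, which is quadratic in the number of positions.

### D. Strides, channels and a fully connected head

We now fix a 1D or 2D kernel shape with $k\ge2$ entries, and any stride, including stride one. The pixels are independent $N(0,1)$ variables. The function $h(w)=\max_{p\le D}(w\cdot x_p)_+$ pools over all $D$ patches, which may overlap. The student and the teacher are
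$$\gamma_0+\sum_{i=1}^{J}\gamma_i\,h(w_i),\qquad y=\gamma_0^*+\sum_{j=1}^{J^*}\gamma_j^*\,h(e_j).$$
The teacher is fixed, with unit filters $e_j$ and nonzero weights $\gamma_1^*,\dots,\gamma_{J^*}^*$. All student parameters are trained with the squared loss.

Let $\varrho(u,v)\in[0,1]$ be the largest inner product between $u$ and a translate of $v$ permitted by the stride, with both padded by zeros. It equals one only if the two filters are translates.

**Theorem 4.** *Fix unit filters $u_1,\dots,u_J$ such that $\varrho<1$ for every pair among $u_1,\dots,u_J,e_1,\dots,e_{J^*}$. Define $\varphi\in(0,\pi/2]$ by $\cos\varphi=\max_{i,j}\varrho(u_i,e_j)$. Fix $\varepsilon>0$, and let $D\to\infty$ with*
$$k\log^6D\le n\le k\,D^{2\kappa(\varphi)-\varepsilon}.$$
*With probability tending to one, the empirical loss has a local minimum at which $w_i=u_i+o(1)$ and $\gamma_i\ne0$ for all $1\le i\le J$. Its loss is $(1+o(1))\operatorname{Var}y$.*

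The proof is in Appendix H. The number of student channels may be any fixed multiple of the number of teacher channels, and no channel is dead at these minima.

## VI. Discussion

The results separate three sample sizes under global max pooling.

1. The Hessian has converged at $k\operatorname{polylog}D$ samples.
2. A simple estimator finds the teacher once $n\gg kD$. By Gaussian integration by parts, $\mathbb E_n[(y-m)\sum_p x_p]$ has mean $(1-2^{-D})e$. By Cauchy–Schwarz, its mean squared deviation is $O(kD/n)$.
3. Spurious minima leave the teacher's hemisphere only at $kD^{2+o(1)}$ samples.

Neither convergence of the Hessian nor the one-object increment detects the third scale. Theorem 1 holds at the spurious minima, and $\mathbb E|\mathcal L_{n+1}(w)-\mathcal L_n(w)|\le2\mathcal L(w)/(n+1)$ for every pooling. The barriers around these minima come from changes of the winning patch, which the Hessian does not record.

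The analysis concerns one convolutional layer, Gaussian inputs and the squared loss. The lower bounds are asymptotic in the window size and say nothing about a single $2\times2$ window. The matching upper bound is proved for one channel and disjoint patches. We also do not prove that a particular optimizer is trapped by the minima we construct.

## VII. Conclusion

We determined the sample size at which the landscape of a max-pooled convolutional filter converges, as a function of the angle to the teacher. It is polynomial in the pooling window, with exact exponent $2\tan^2(\varphi/2)$. Average pooling has no such factor, although the Hessian converges quickly in both cases. A criterion for sufficient sample size in max-pooling networks must therefore account for the stability of the winning patch.

## Appendix A. Proof of Lemma 1

*Proof.* Write $e=u\cos\varphi+v\sin\varphi$ with $v\perp u$. Almost surely $\nabla h(u)=x_{p(u)}\mathbf 1\{h(u)>0\}$, where $p(u)$ is the winning position. The position and the indicator depend only on the variables $u\cdot x_p$, which are independent of the variables $v\cdot x_p$. Gaussian integration by parts in the latter gives
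$$\mathbb E[h(e)\,v\cdot\nabla h(u)]=q(\varphi)\sin\varphi. \tag{4}$$
Moving $u$ in direction $v$ decreases $\varphi$ at unit speed, so $\chi'=-q\sin\varphi$. Independence of the windows gives the formula for $\mathcal L$.

Let $\Psi$ be the standard Gaussian upper tail. For one patch, $u\cdot x$ and $e\cdot x$ have the form $U\cos(\varphi/2)\pm U'\sin(\varphi/2)$, with $U,U'$ independent standard Gaussians. Both are at least $a$ if $|U'|\le1/a$ and $U\ge(a+1/a)/\cos(\varphi/2)$.

Since $\Psi(a)\le1/(4D)$, all the other patches stay below $a$ in both directions with probability at least $1/2$. Using $\Psi(t)\ge ce^{-t^2/2}/t$ for $t\ge1$, we obtain
$$q(\varphi)\ge\frac{cD}{a}\,\Psi\Big(\frac{a+1/a}{\cos(\varphi/2)}\Big)\ge c_\varphi a^{-2}D^{-\kappa(\varphi)} .$$
The middle expression decreases in $\varphi$. This proves the first bound in (3).

For the second bound, take $t=(1-\eta)\sqrt{2\log D}$ with small fixed $\eta>0$. If the winners coincide, then either one maximum is below $t$, or some patch reaches $t$ in both directions. Hence
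$$q(\varphi)\le2e^{-D\Psi(t)}+D\,\Psi\Big(\frac t{\cos(\varphi/2)}\Big). \tag{5}$$
The first term is smaller than any power of $D$. The second decreases in $\varphi$ and is at most $D^{1-(1-\eta)^2/\cos^2(\varphi/2)}$. Now let $\eta\to0$.

Finally, $q>0$ on $(0,\pi)$. Off the ray through $e$, rotation towards $e$ strictly lowers $\mathcal L$. On this ray, $\mathcal L(se)=(s-1)^2\mathbb Ey^2$. □

## Appendix B. Concentration Tools

We use standard properties of the subexponential and subgaussian norms [20, Ch. 2]. We have $\|AB\|_{\psi_1}\le\|A\|_{\psi_2}\|B\|_{\psi_2}$. A sum of $K$ independent copies of a centered variable, divided by $\sqrt K$, has each norm at most $C$ times that of one copy. Also,
$$\|h(w)-h(w')\|_{\psi_2}\le\big\|\max_p|(w-w')\cdot x_p|\big\|_{\psi_2}\le Ca|w-w'|. \tag{6}$$

For $\beta\ge1$, call $\zeta$ *$\beta$-tame* if $\mathbb E|\zeta|^j\le C^jj!\,\beta^{j-2}$ for all integers $j\ge2$. Centering, truncation and adding two such variables preserve this property, with a different $C$. If also $\operatorname{Var}\zeta\le\sigma^2\le C$, Bernstein's inequality [21, Thm. 2.10] gives
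$$\mathbb P\Big(|(\mathbb E_n-\mathbb E)\zeta|>\sigma\sqrt{\frac{2\tau}n}+\frac{C\beta\tau}{\sigma^2n}\Big)\le2e^{-\tau}. \tag{7}$$

**Lemma 2.** *Consider continuous processes indexed by a subset of the ball of radius 2 in $\mathbb R^d$.*

*(a) Suppose that $(\zeta_\theta-\zeta_{\theta'})/(\Lambda|\theta-\theta'|)$ is $\beta$-tame for all $\theta\ne\theta'$. Let $\epsilon\le1/2$ and $n\ge\beta^2d\log(1/\epsilon)$. With probability at least $1-\epsilon^d$,*
$$\sup_{|\theta-\theta'|\le\epsilon}|(\mathbb E_n-\mathbb E)(\zeta_\theta-\zeta_{\theta'})|\le C\Lambda\epsilon\sqrt{d\log(1/\epsilon)/n}.$$

*(b) Suppose that $A_\theta,B_\theta$ have $\psi_2$ norms at most $\mu$ and are $\mu\Lambda$-Lipschitz in that norm. Let $\Lambda\ge2$ and $n\ge d\log\Lambda$. With probability at least $1-2\Lambda^{-d}$,*
$$\sup_\theta|(\mathbb E_n-\mathbb E)A_\theta B_\theta|\le C\mu^2\sqrt{d\log\Lambda/n}.$$

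*Proof.* (a) Take nets at scales $\epsilon_j=2^{-j}\epsilon$, of sizes at most $(5/\epsilon_j)^d$. Join $\theta$ to $\theta'$ through their nearest points in successive nets. Links at level $j$ have length at most $3\epsilon_j$, and there are at most $(C/\epsilon_j)^{2d}$ possible links. Apply (7) to each with $\tau=C(j+1)d\log(1/\epsilon)$. The failure probabilities sum to at most $\epsilon^d$. Level $j$ contributes at most $C\Lambda\epsilon_j(j+1)\sqrt{d\log(1/\epsilon)/n}$, and we sum over $j$.

(b) Apply (a) to $\zeta_\theta=A_\theta B_\theta/\mu^2$ with $\beta=1$ and $\epsilon=1/\Lambda$. Then apply (7) on an $\epsilon$-net with $\tau=Cd\log\Lambda$. □

## Appendix C. Proof of Theorem 1

*Proof.* We enclose the subgradients between finite differences. Put $\eta=(k/(2Pn))^2\le1/4$. For orthonormal $u,v$, define
$$S^\pm=\pm\sqrt K\,\frac{f_{u\pm\eta v}-f_u}{\eta},\qquad \Gamma=S^+-S^-,\qquad A_u=\frac{\sqrt K\,(f_u-f_e)}{\max(|u-e|,\eta/2)} .$$
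The process $A_u$ will be needed in Appendix D. For every $g\in\partial f_u$, homogeneity gives $g\cdot u=f_u$. Convexity gives
$$S^-\le S:=\sqrt K\,g\cdot v\le S^+ .$$

Since $\mathbb Ef_w=m|w|$, we have $|\mathbb ES^\pm|\le\sqrt K\,m\eta/2\le a(k/n)^2$. By (6) and independence of the windows, $f_u$, $S^\pm$, $\Gamma$ and $A_u$ have $\psi_2$ norms at most $Ca$. They are $Ca\Lambda$-Lipschitz in $(u,v)$ in that norm, with $\Lambda=(2Pn/k)^3\ge\sqrt K/\eta$. As $\Gamma\ge0$, interpolation gives
$$\|\Gamma\|_2\le\|\Gamma\|_1^{1/3}\|\Gamma\|_4^{2/3}\le Ca\sqrt{k/n}.$$

Apply Lemma 2(b) with $d=2k$ to all products of two processes from the list $f_u,\Gamma,S^+,|S^+|,A_u,|A_u|$. With probability at least $1-42\Lambda^{-2k}\ge1-(k/n)^k$, all their empirical means are uniformly within $C\Delta$ of their expectations.

On this event, both $\mathbb E|G|\Gamma$ and $\mathbb E_n|G|\Gamma$ are at most $C\Delta$ for each $G$ in the list. Since $|S-S^+|\le\Gamma$, we may replace $S^+$ by $S$ at a cost of $C\Delta$. Thus, for all choices of subgradients,
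$$\begin{gathered}|(\mathbb E_n-\mathbb E)G|\le C\Delta\quad\text{for }G\in\{f_u^2,\ f_uS,\ S^2,\ A_uS\},\\ \mathbb E_n\Gamma^2\le C\Delta,\qquad \mathbb E_nA_u^2\le Ca^2 .\end{gathered} \tag{8}$$

Any vector can be written as $z=z_1u+z_2\sqrt K\,v$ with $v\perp u$. Then $g\cdot z=z_1f_u+z_2S$. By (2), $\mathbb E(g\cdot z)^2\ge c(z_1^2+z_2^2)$. By (8), the empirical mean differs from this by at most $C\Delta(z_1^2+z_2^2)$. Since $\partial f_w=\partial f_{w/|w|}$, the theorem follows. □

## Appendix D. Proof of Theorem 2

*Proof.* For large enough $C_\varphi$, the hypothesis makes $a^3\Delta D^{\kappa(\varphi)}$ smaller than any prescribed constant depending on $\varphi$. Work on the event (8).

Let $w=su$ be critical, at angle $\varphi'\le\varphi$ from $e$. Write $e=u\cos\varphi'+v\sin\varphi'$ with $v\perp u$. The components of (1) along $u$ and $v$ give
$$\mathbb E_n[(sf_u-f_e)f_u]=0,\qquad \mathbb E_n[(sf_u-f_e)S]=0. \tag{9}$$
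If $\varphi'=0$, the first equation gives $s=1$. We exclude the other cases.

*Case $|u-e|\ge\eta/2$.* The residual $sf_u-f_e$ is a positive multiple of $A_u-\lambda f_u$ for some $\lambda$. By the first equation in (9),
$$|\lambda|\le(\mathbb E_nA_u^2/\mathbb E_nf_u^2)^{1/2}\le Ca.$$
We have $\mathbb E[f_uS]=0$. By (4) and independence of the windows,
$$\mathbb E[A_uS]=-\frac{q(\varphi')\sin\varphi'}{|u-e|}=-q(\varphi')\cos(\varphi'/2).$$
The second equation in (9), together with (8), now gives $q(\varphi')\cos(\varphi'/2)\le Ca\Delta$. This contradicts the first bound in (3).

*Case $0<|u-e|<\eta/2$.* Here $0<\tan\varphi'\le\eta$. By homogeneity,
$$f_e=f_u\cos\varphi'+T\sin\varphi',\qquad T=\frac{f_{u+v\tan\varphi'}-f_u}{\tan\varphi'} .$$
Convexity gives $\sqrt K\,T\in[S^-,S^+]$. With $z=w-e$, it follows that
$$f_w-f_e=g\cdot z+\xi,\qquad |\xi|=\sin\varphi'\,|g\cdot v-T|\le\Gamma\sin\varphi'/\sqrt K .$$
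Take the inner product of (1) with $z$ and use Cauchy–Schwarz:
$$\mathbb E_n(g\cdot z)^2\le\mathbb E_n\xi^2\le C\Delta\sin^2\varphi'/K .$$
Theorem 1 and (2) bound the left side below by $c\sin^2\varphi'/K$. This is a contradiction for small $\Delta$. □

## Appendix E. Fluctuations of a Pooled Maximum

From now on $D\to\infty$, and $r=a^{-0.9}$. The next lemma concerns one window in either of our two settings. For disjoint patches its constants are absolute. In the setting of Section V-D they may depend on the fixed kernel shape.

**Lemma 3.** *Let $Z_u=a(h(u)-\mathbb Eh(u))$.*

*(a) We have $\|Z_u\|_{\psi_1}\le C$, $\|Z_u\|_{\psi_2}\le Ca$ and $\|Z_u-Z_v\|_{\psi_2}\le Ca|u-v|$.*

*(b) Take a fixed number of filters $u_i$ such that any two of the variables $u_i\cdot x_p$ have correlation at most $1-r^2/8$. Then the joint moments of the $Z_{u_i}$ converge, uniformly over such filters, to those of independent centered Gumbel variables of variance $\pi^2/6$.*

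*Proof.* Choose $b$ with $\Psi(b)=1/D$, so that $b/a\to1$. The inequalities $t\le-(\log\Psi)'(t)\le t+1$ for $t\ge0$ give
$$D\Psi(b+s)\le e^{-bs-s^2/2}\quad(s\ge0),\qquad e^{bs/2}\le D\Psi(b-s)\le e^{(b+1)s}\quad(0\le s\le b).$$

(a) A union bound gives $\mathbb P(h(u)>b+s)\le e^{-bs}$. There are at least $cD$ disjoint patches, so
$$\mathbb P\big(\max_pu\cdot x_p<b-s\big)\le\exp(-ce^{bs/2})\qquad(0\le s\le b).$$
Together with $h\ge0$, these prove the $\psi_1$ bound. The $\psi_2$ bound is Gaussian concentration, since $h(u)$ is a 1-Lipschitz function of the image.

Let $z\perp u$ be a unit vector. For each $p$, the variables $z\cdot x_p$ and $u\cdot x_p$ are independent. For $0\le t\le2b$, take $s=t^2/(4b)$ to get
$$\mathbb P(|z\cdot x_{p(u)}|>t)\le\exp(-ce^{t^2/8})+2D\Psi(b-s)\Psi(t)\le Ce^{-ct^2}.$$
For $t>2b$, the union bound $2D\Psi(t)$ gives the same estimate. Hence $\|z\cdot x_{p(u)}\|_{\psi_2}\le C$.

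Decomposing $u-v$ along $u$ and a suitable $z\perp u$ yields
$$h(u)-h(v)\le\tfrac12|u-v|^2h(u)+|u-v|\,|z\cdot x_{p(u)}| .$$
The same holds with $u$ and $v$ exchanged. This proves the increment bound when $|u-v|\le1/a$. Subdividing a geodesic proves it in general.

(b) Fix real numbers $t_i$, and consider the events $\{u_i\cdot x_p>b+t_i/a\}$. Their probabilities sum to $\sum_ie^{-t_i}+o(1)$. Each is independent of the family of all the others outside a neighborhood of bounded size.

If two of the events occur, the sum of the two Gaussians exceeds $2b'$, where $b'=b+\min_it_i/a$. By the correlation assumption, this has probability at most $\Psi(b')e^{-cb^2r^2}=o(1/D)$.

By [22, Thm. 1], the error of Poisson approximation is at most a constant times the sum of $\mathbb P(E)\mathbb P(E')$ over neighboring events and $\mathbb P(E\cap E')$ over distinct neighboring events. This sum is $o(1)$. So no event occurs with probability $\prod_i\exp(-e^{-t_i})+o(1)$. This proves convergence in law along any sequence of admissible filters, and the tail bounds in (a) give convergence of moments. □

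## Appendix F. Deep Points Surrounded by Barriers

Put $\omega=\sqrt{(k-1)\log a}$, so that $\omega/\sqrt k\to\infty$. Caps are taken in the unit sphere with Euclidean distance.

**Lemma 4.** *Let $n\ge k\log^6D$. Let $\zeta_u$ be a continuous process on a subset $\Omega$ of the sphere. Assume that, uniformly on $\Omega$:*

1. *$\zeta_u$ and $(\zeta_u-\zeta_v)/(a|u-v|)$ are $a^2$-tame, and $\mathbb E\zeta_u^8\le C$.*
2. *$\operatorname{Var}\zeta_u=1+o(1)$, and $\operatorname{Cov}(\zeta_u,\zeta_v)=o(1)$ when $|u-v|\ge r/2$.*

*Let $X(u)=\sqrt n\,(\mathbb E_n-\mathbb E)\zeta_u$ and $\delta=a^{-c_0}$, where $c_0>0$ is small enough in terms of the constants in 1. With probability tending to one, $|X|\le2\omega$ on $\Omega$, and every cap of radius $3\delta$ inside $\Omega$ has a point $u$ within $2\delta$ of its center such that*
$$X(u)\le-1.2\,\omega,\qquad |X(v)|\le1.1\,\omega\quad\text{whenever }|v-u|=r. \tag{10}$$

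*Proof.* We have $a^2\omega=o(\sqrt n)$. Thus the second term in (7) is negligible when $\tau=O(\omega^2)$ and $\sigma$ is bounded below.

*Step 1: discretization.* Take a maximal $\epsilon$-separated subset of $\Omega$, with $\epsilon=1/(a\log a)$. It has at most $(C/\epsilon)^{k-1}=e^{(1+o(1))\omega^2}$ points. By Lemma 2(a), with probability tending to one, $X$ varies by $o(\omega)$ over distances at most $\epsilon$. Applying (7) on the net with $\tau=1.5\,\omega^2$ gives $|X|\le(\sqrt3+o(1))\omega$ on $\Omega$.

*Step 2: no two extreme points are at distance $r$.* Each net point has at most $(Cr/\epsilon)^{k-1}$ net points within distance $2r$. So there are at most $e^{(1.1+o(1))\omega^2}$ pairs at distance between $r/2$ and $2r$.

For such a pair, $\zeta_u\pm\zeta_v$ has variance $2+o(1)$. By (7) with $\tau=1.2\,\omega^2$, with probability tending to one all these pairs satisfy
$$|X(u)|+|X(v)|\le(\sqrt{4.8}+o(1))\,\omega .$$
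Since $\sqrt{4.8}<2.2$, Step 1 shows that no two points of $\Omega$ at distance $r$ both have $|X|>1.1\,\omega$.

*Step 3: a deep point in a given cap.* Fix a cap of radius $\delta$ in $\Omega$, with $c_0\le0.01$. It contains an $r$-separated set $U$ with $e^{0.85\omega^2}\le|U|\le e^{\omega^2}$.

Let $B$ be a large constant. Define $X^B$ like $X$, using $\zeta_u\mathbf 1\{|\zeta_u|\le B\}$ in place of $\zeta_u$. By the eighth-moment bound, the discarded part has $L^2$ norm at most $CB^{-3}$. For large $D$, the variables $X^B(u)$, $u\in U$, therefore have variances $1+O(B^{-3})$ and covariances $O(B^{-3})$.

We use Kolmogorov's exponential bounds [23, Thm. 5.2.2]. For independent, identically distributed variables with a fixed bound and variance bounded below, the standardized sum exceeds $t$ with probability $e^{-(1+o(1))t^2/2}$, provided $t\to\infty$ and $t=o(\sqrt n)$. With $t=1.3\,\omega$ and distinct $u,v\in U$, this gives
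$$\mathbb P(X^B(u)\le-t)=e^{-(1+O(B^{-3}))t^2/2},$$
$$\mathbb P(X^B(u)+X^B(v)\le-2t)\le e^{-(1-O(B^{-3}))t^2}.$$

Let $W=\min_UX^B$. Since $t^2/2=0.845\,\omega^2$, we have $|U|\ge e^{t^2/2}$. The second-moment inequality, applied to the number of points below $-t$, yields
$$\mathbb P(W\le-1.3\,\omega)\ge e^{-CB^{-3}\omega^2}.$$
Changing one object changes $W$ by at most $2B/\sqrt n$. The bounded differences inequality [21, Thm. 6.2] gives
$$\mathbb P(|W-\mathbb EW|\ge0.03\,\omega)\le2e^{-cB^{-2}\omega^2}.$$
Fix $B$ so large that, for large $D$, this upper bound is smaller than the preceding lower bound. Then $\mathbb EW\le-1.27\,\omega$. Hence $W\le-1.24\,\omega$ except with probability $2e^{-cB^{-2}\omega^2}$.

We also take $B$ large enough that the discarded part has $L^2$ norm at most $0.01$. By (7) with $\tau=2\omega^2$, we have $\max_U|X-X^B|\le0.04\,\omega$ except with probability $2e^{-\omega^2}$. So the cap contains a point with $X\le-1.2\,\omega$, except with probability $4e^{-c_1\omega^2}$. Here $c_1>0$ does not depend on $c_0$.

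*Step 4: all caps.* Take a maximal $\delta$-separated subset of the centers of the caps in the statement. It has at most $e^{(c_0+o(1))\omega^2}$ points. If $c_0<c_1$, Step 3 holds around all of them with probability tending to one. Step 2 then gives the second inequality in (10). □

To check the tameness hypothesis, we use the following observation. Suppose that $A,B$ have $\psi_1$ norms at most $C$ and $\psi_2$ norms at most $Ca$. Then their $L^j$ norms are at most $C\min(j,a\sqrt j)$, and so
$$\mathbb E|AB|^j\le C^jj^4(a^2j)^{j-2}. \tag{11}$$
Thus $AB$ is $a^2$-tame. Its eighth moment is bounded because of the $\psi_1$ bounds.

## Appendix G. Proof of Theorem 3

*Proof.* Let $\Omega$ consist of the unit vectors at angle at least $\varphi/2$ from $e$. Write $\varphi_u$ for the angle of $u$. Now put $Z_u=a\sqrt K(f_u-m)$ and $V=\mathbb EZ_u^2$.

This is a normalized sum of $K$ independent copies of the process in Lemma 3, so part (a) of that lemma still holds. Such a sum multiplies cumulants of order $j\ge2$ by $K^{1-j/2}\le1$. Part (b) therefore shows that $V\to\pi^2/6$. It also shows that, for $u,v\in\Omega$ with $|u-v|\ge r/2$, the moments of $(Z_u,Z_v,Z_e)$ up to order four are within $o(1)$ of those of three independent copies of $Z_e$.

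*Step 1: minimizing over the length of the filter.* Let $M=\mathbb Ef_u^2\ge c$ and $s_0=m^2/M$. Define
$$R_u=a\sqrt K\,(s_0f_u-f_e)=s_0Z_u-Y,\qquad Y=Z_e+(1-s_0)\,a\sqrt K\,m .$$
Since $M=m^2+V/(a^2K)$, we have $1-s_0=O(1/a^2)$, and the constant term in $Y$ is $O(1/a)$.

Put $M_n=\mathbb E_nf_u^2$, $N_n=\mathbb E_nR_uf_u$ and $N=\mathbb ER_uf_u=-a\chi(\varphi_u)/\sqrt K$. Since $\chi(\pi/2)=0$, Lemma 1 gives $|N|\le D^{-c_\varphi}$ on $\Omega$.

By Lemma 2(b) with $\Lambda=a$, with probability tending to one, $M_n$, $N_n$ and $\mathbb E_nR_u^2$ are uniformly within
$$\Delta'=Ca^2\sqrt{k\log a/n}$$
of their means. The lower bound on $n$ gives $\Delta'^2=o(\sqrt{k/n})$.

Minimizing a quadratic in $s$ gives
$$F_n(u):=a^2K\min_{s>0}\mathcal L_n(su)=\mathbb E_nR_u^2-N_n^2/M_n .$$
The minimizer is $s_n(u)=s_0-N_n/(a\sqrt KM_n)=1+O(1/a)$. Define $F$ in the same way from $\mathcal L$. Uniformly on $\Omega$,
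$$|N_n^2/M_n-N^2/M|\le C(|N|+\Delta')\Delta'=o(\sqrt{k/n}).$$

*Step 2: the noise.* Set
$$\sigma^2=\operatorname{Var}(Z_e^2)+4V^2\in[c,C],\qquad \zeta_u=\frac{R_u^2-Y^2}{\sigma}=\frac{s_0Z_u(s_0Z_u-2Y)}{\sigma}.$$
Its increments are $s_0(Z_u-Z_v)(s_0Z_u+s_0Z_v-2Y)/\sigma$. So Lemma 3(a) and (11) give hypothesis 1 of Lemma 4. The approximate independence noted above gives hypothesis 2. By Step 1, uniformly on $\Omega$,
$$F_n(u)=F(u)+(\mathbb E_n-\mathbb E)Y^2+\frac{\sigma X(u)}{\sqrt n}+o\big(\sqrt{k/n}\big). \tag{12}$$

*Step 3: the slope.* We have $F(u)=a^2K\big(M-(\mathbb Ef_uf_e)^2/M\big)$, where $\mathbb Ef_uf_e=m^2+\chi(\varphi_u)/K$ lies in $[0,M]$. Hence $|dF/d\varphi_u|\le2a^2q(\varphi_u)$. By (3) and the upper bound on $n$, the total variation of $F$ over angles at least $\varphi-o(1)$ is at most
$$D^{-\kappa(\varphi)+o(1)}=o\big(\sqrt{k/n}\big).$$

*Step 4: the minima.* Let $u_0$ have angle at least $\varphi$ from $e$. Lemma 4 provides a point $u$ within $2\delta$ of $u_0$ that satisfies (10). By (12) and Step 3, every $v$ with $|v-u|=r$ satisfies
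$$F_n(v)-F_n(u)\ge\frac{0.1\,\sigma\omega}{\sqrt n}-o\big(\sqrt{k/n}\big)>0 .$$
The continuous function $F_n$ therefore attains its minimum over the closed cap of radius $r$ around $u$ at an interior point $u'$. Then $w=s_n(u')u'$ is a local minimum of $\mathcal L_n$, and
$$|w-u_0|\le2\delta+r+C/a\le(\log D)^{-c}.$$

We have $a\sqrt K(f_w-y)=R_{u'}-(N_n/M_n)f_{u'}$. Under both $\mathbb E_n$ and $\mathbb E$, the first term has mean square $2V+o(1)$ and the second has mean square $o(1)$. Since $\operatorname{Var}y=V/(a^2K)$, both losses equal $(2+o(1))\operatorname{Var}y$.

Finally, the admissible $u_0$ form a cap of fixed radius. It contains at least $(c_\varphi(\log D)^{c})^{k-1}$ points separated by $3(\log D)^{-c}$, and these give distinct minima. The stated count follows after decreasing $c$. □

## Appendix H. Proof of Theorem 4

*Proof.* Constants may now depend on the fixed architecture and filters. Rescale so that $\sum_{j\ge1}(\gamma_j^*)^2=1$. With $Z_u$ as in Lemma 3, put $V=\pi^2/6$ and
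$$Y=a(y-\mathbb Ey)=\sum_j\gamma_j^*Z_{e_j}.$$

A nonzero filter is not a nontrivial translate of itself. By this fact and the assumption on $\varrho$, we can choose small fixed caps $\Omega_i$ around the $u_i$ with the following property. Responses of filters from these caps and of teacher filters have correlations bounded away from one, except for two filters in the same cap applied at the same position.

Lemma 3 and (11) now verify the hypotheses of Lemma 4 for $\zeta_u=Z_uY/V$ on each $\Omega_i$. We obtain points $u_i'=u_i+o(1)$ satisfying (10). Let $B_i$ be the closed cap of radius $r$ around $u_i'$.

We next bound the population covariance. Let $\mathbf x^t=t\mathbf x+\sqrt{1-t^2}\,\mathbf x'$, where $\mathbf x'$ is an independent image. For Lipschitz functions $G_1,G_2$, the Gaussian covariance identity [15] states that
$$\operatorname{Cov}(G_1(\mathbf x),G_2(\mathbf x))=\int_0^1\mathbb E\big[\nabla G_1(\mathbf x)\cdot\nabla G_2(\mathbf x^t)\big]\,dt .$$
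Apply it to $h(u)$ and $h(e_j)$ with $u\in B_i$. The inner product is at most one in absolute value, and it vanishes unless the two winning patches overlap.

There are $O(D)$ overlapping pairs of patches, and the corresponding responses have correlation at most $\cos\varphi+o(1)$. We can therefore repeat the argument for (5), using $cD$ disjoint patches for its first term. This gives
$$|\mathbb EZ_uY|\le D^{-\kappa(\varphi)+o(1)}=o\big(\sqrt{k/n}\big).$$

Lemma 2(b) bounds the deviations of the empirical first and second moments of $Z_u,Z_v,Y$ by $\Delta'$, as in Appendix G. Hence, uniformly over $v_i\in B_i$, the empirical covariances satisfy
$$\operatorname{Cov}_n(Z_{v_i},Y)=\frac{VX(v_i)+o(\omega)}{\sqrt n},\qquad \big(\operatorname{Cov}_n(Z_{v_i},Z_{v_l})\big)_{i,l}=VI+o(1).$$
Let $F_n(v_1,\dots,v_J)$ be $a^2$ times the empirical loss minimized over the head $\gamma$. The least-squares formula and the bound $|X|\le2\omega$ give
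$$F_n(v_1,\dots,v_J)=\operatorname{Var}_nY-\frac Vn\Big(\sum_{i=1}^JX(v_i)^2+o(\omega^2)\Big). \tag{13}$$

Minimize $F_n$ over $B_1\times\dots\times B_J$. At a minimizer, replacing $v_i$ by the center $u_i'$ cannot lower $F_n$. So $X(v_i)^2\ge(1.44-o(1))\,\omega^2$ for each $i$. On the boundary of $B_i$ we have $X^2\le1.21\,\omega^2$, so the minimizer is interior.

By homogeneity, the lengths of the filters can be absorbed into the head. This minimizer, with its optimal head, is therefore a local minimum in all the parameters. Its head weights are $\gamma_i=(X(v_i)+o(\omega))/\sqrt n\ne0$. By (13), its loss is $(V+o(1))/a^2=(1+o(1))\operatorname{Var}y$. □
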